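# Opaque Graphs and the Limits of Graph Estimation from Pairwise Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a matrix of pairwise distances can reveal about an undirected graphical model. Lu and Liu (2015) showed that such a matrix determines a triangle-free graph when it obeys their graphical Fermat's principle. We show that no choice of invariant distance, and no bound on degree or girth, can replace this assumption. Call a graph opaque if it is 2-connected and has no crossing 2-cuts; every 3-connected graph is opaque. We construct nondegenerate Gaussian models with vector-valued nodes, one for each opaque graph on $d$ vertices, in which every pair of nodes in every model has the same law up to rotations of the two nodes. We also prove that a graph is opaque if and only if every symmetric array of positive numbers is the mutual information matrix of a strictly positive model with that graph. The model may be taken discrete or smooth. For the log-determinant distance, the corresponding class consists of all 2-connected graphs.

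## 1 Introduction

An undirected graphical model describes a random vector $\boldsymbol X=(X_1,\dots,X_d)$ through a graph $G=(V,E)$, in which $i$ and $j$ are adjacent exactly when $X_i$ and $X_j$ remain dependent after conditioning on all other nodes. A popular way to estimate $G$ is to compress the law of each pair $(X_i,X_j)$ into a distance $D_{ij}$ and pass the resulting matrix to a combinatorial algorithm. This requires only bivariate estimation, which makes it attractive for nonparametric models.

Chow and Liu (1968) used mutual information in this way to recover trees. The ARACNE algorithm of Margolin et al. (2006) deletes the weakest pair in every triangle, and recovers loopy graphs under conditions on the decay of mutual information along shortest paths. Anandkumar and Valluvan (2013) use the log-determinant distance under large girth and correlation decay. Katenka and Kolaczyk (2012) use canonical correlations to build networks with vector-valued nodes. Lu and Liu (2015) allow an arbitrary distance. They prove that their minimum triangle-free graph (MTG) algorithm recovers a triangle-free graph whenever the distance is a Fermat metric, meaning that it increases with the inclusion of geodesics.

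Less is known about what such methods cannot do. Margolin et al. (2006) remark, without proof, that local dependence measures should not suffice without further assumptions. Bento and Montanari (2009) prove that correlation thresholding and regularized logistic regression fail on certain Ising models. Those results concern particular algorithms, and the correlation matrices in their examples still determine the graph. The bounds of Santhanam and Wainwright (2012) apply to all algorithms, but only at insufficient sample sizes. Parity interactions are invisible to all pairs, but they require triangles: positive models on triangle-free graphs have only pair potentials and are distinguished by their bivariate marginals. Jakobsen (2014) shows that mutual information matrices need not be positive semidefinite, and Yeung et al. (2019) study how a graph constrains multivariate information measures. Neither determines when a graph constrains its pairwise informations.

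In this paper, we identify the graphs that impose no such constraint, and call them opaque. They include cubic graphs of arbitrarily large girth. We prove three results.

First, all opaque graphs on $d$ vertices carry Gaussian models with exactly the same canonical correlations at every pair, even if all edges are required to be strong (Theorem 3.1). This gives a lower bound for all rotation-invariant distances and all algorithms at once, with no sampling error involved.

Second, the opaque graphs are exactly those on which the mutual information matrix can be prescribed freely (Theorem 4.1). In particular, MTG can be made to converge to any connected triangle-free graph, whichever opaque graph is the truth.

Third, the log-determinant distance admits all sufficiently large prescriptions exactly on the 2-connected graphs (Theorem 4.4). Cycles separate the last two results: among cycles, the graph is always determined by mutual information, but not by the log-determinant distance.

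### 1.1 Paper Organization

Section 2 defines opaque graphs and describes the constraints that hold on all other graphs. Section 3 gives the Gaussian construction and the lower bound. Section 4 treats mutual information and the log-determinant distance. The longer proofs are in the appendices.

## 2 Preliminaries and Notations

Let $V=\{1,\dots,d\}$ with $d\ge3$. Let $\Pi$ be the set of unordered pairs in $V$, and put $m=|\Pi|$. We ignore diagonals and regard symmetric matrices as elements of $\mathbb R^\Pi$. A *model* is a random vector of one of three types:

- *discrete*, with finite alphabets and a strictly positive mass function;
- *smooth*, with a strictly positive $C^\infty$ density on $[0,1]^d$;
- *Gaussian*, centered and nondegenerate, with $X_i\in\mathbb R^{k_i}$ as in Kolar et al. (2014). We allow $k_i=0$ in intermediate constructions.

Write $I_{ij}=I(X_i;X_j)$ and $\kappa_{ij}=I(X_i;X_j\mid \boldsymbol X_{V\setminus\{i,j\}})$. The *graph* of a model consists of the pairs with $\kappa_{ij}>0$. The model is *Markov to* $G$ if its graph is contained in $G$. By positivity, separation in $G$ then implies conditional independence (Lauritzen, 1996, Chapter 3).

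The canonical correlations of a pair in a Gaussian model are the singular values of $\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1/2}$. They lie in $[0,1)$. The nonzero ones form a multiset $\sigma_{ij}$, which we call the *spectrum* of the pair, and
$$I_{ij}=-\frac12\sum_{\rho\in\sigma_{ij}}\log(1-\rho^2).\tag{2.1}$$
All multisets are finite and lie in $(0,1)$. We write them as sums of point masses $\delta_\rho$, with $\delta_0=0$, and denote their size by $|\cdot|$.

The *direct sum* of two discrete or two Gaussian models is $((X_i,Y_i))_{i\in V}$, where $\boldsymbol X$ and $\boldsymbol Y$ are independent. The quantities $I_e$, $\kappa_e$ and $\sigma_e$ add under direct sums. Hence the graph of a direct sum is the union of the graphs of its summands.

We recall two definitions from Lu and Liu (2015). For a connected graph $H$, let $\mathrm{Path}_H(i,j)$ be the set of edges lying on a shortest path from $i$ to $j$. A matrix $D$ is a *Fermat metric* for $H$ if
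$$\mathrm{Path}_H(u,v)\subsetneq \mathrm{Path}_H(i,j)\quad\Longrightarrow\quad D_{uv}<D_{ij}.$$
MTG scans the pairs in increasing order of $D$. It keeps a pair unless that pair forms a triangle with two pairs scanned earlier.

### 2.1 Opaque Graphs and the Four-Point Inequality

**Definition 2.1** (Opaque Graph). Two disjoint pairs $\{u,v\}$ and $\{a,b\}$ *cross* in $G$ if $\{u,v\}$ separates $a$ from $b$ and $\{a,b\}$ separates $u$ from $v$. A graph is *opaque* if it is 2-connected and no two pairs cross.

Crossing 2-cuts are familiar from the decomposition of 2-connected graphs by Tutte (1966).

**Example 2.2.** Every 3-connected graph is opaque, and so is $K_{2,3}$. Trees and cycles of length at least four are not. A random cubic graph is 3-connected with probability tending to one, and its girth exceeds any fixed number with probability bounded away from zero (Wormald, 1999). Thus opaque cubic graphs of arbitrarily large girth exist.

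A cut vertex constrains mutual information through the data processing inequality. Crossing pairs constrain it through the following elementary identity. For Markov chains, the resulting inequality is an exercise in Cover and Thomas (2006). For cycles, it also follows from the description of Markov rings in Yeung et al. (2019).

**Proposition 2.3** (Four-Point Inequality). Suppose $\{u,v\}$ and $\{a,b\}$ cross in the graph of a model. For two of these four nodes, let $J_{ij}$ be their conditional mutual information given the other two. Then
$$I_{ua}+I_{vb}-I_{uv}-I_{ab}=J_{ua}+J_{vb}\ge0.\tag{2.2}$$

*Proof.* Let $S_r$ be the sum of the entropies of the $r$-element subsets of the four nodes. Expanding in entropies gives
$$I_{ua}+I_{vb}-J_{ua}-J_{vb}=S_1-S_3+2S_4.$$
The right side is symmetric in the nodes, so it also equals $I_{uv}+I_{ab}-J_{uv}-J_{ab}$. The two separations give $J_{uv}=J_{ab}=0$. □

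**Proposition 2.4.** If all the numbers $I_e$, $e\in\Pi$, are equal and positive, then the graph of the model is opaque.

*Proof.* The graph is connected because every $I_e$ is positive. If a vertex $c$ separates $u$ from $v$, then $I(X_u;X_v\mid X_c)=0$ and
$$I(X_u;X_c\mid X_v)=I_{uc}-I_{uv}=0.$$
So $u$ is isolated in the graph of the positive marginal $(X_u,X_c,X_v)$, which contradicts $I_{uc}>0$.

If two pairs cross, apply (2.2) and its version with $a,b$ exchanged. All six numbers $J_{ij}$ vanish. The positive marginal on the four nodes then has an empty graph, again a contradiction. □

#### 2.1.1 Comparison to Cycles

On a cycle, the four-point inequality is strong enough to identify the graph with no Fermat assumption. We use the theorem of Kalmanson (1975): if $M_{ua}+M_{vb}\ge M_{uv}+M_{ab}$ whenever $u,a,v,b$ occur in this cyclic order on a cycle $C$ through $V$, then $C$ has maximum $M$-weight among all cycles through $V$.

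**Proposition 2.5.** Suppose the graph of a model is a cycle $C$ through $V$. Every other cycle $T$ through $V$ satisfies
$$\sum_{e\in C}I_e-\sum_{e\in T}I_e\ \ge\sum_{e\in C\setminus T}\kappa_e>0.$$

*Proof.* Let $u,a,v,b$ be in cyclic order. We claim that $J_{ua}\ge\kappa_{ua}$. This is trivial unless $ua\in C$. In that case, let $A$ and $B$ be the interiors of the arcs from $b$ to $u$ and from $a$ to $v$. Given $(X_v,X_b)$, the sequence $\boldsymbol X_A,X_u,X_a,\boldsymbol X_B$ is a Markov chain. Therefore
$$J_{ua}=I(\boldsymbol X_A,X_u;X_a,\boldsymbol X_B\mid X_v,X_b)\ge I(X_u;X_a\mid \boldsymbol X_{A\cup B\cup\{v,b\}})=\kappa_{ua}.$$
Likewise $J_{vb}\ge\kappa_{vb}$, while $\kappa_{uv}=\kappa_{ab}=0$. By (2.2), Kalmanson's theorem applies to $M=I-\kappa$, and this gives the result. □

## 3 Lower Bound for Graph Estimation

In this section, we construct models on all opaque graphs that have the same spectra. We then deduce that no invariant distance can tell these graphs apart.

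### 3.1 Construction of Indistinguishable Models

**Theorem 3.1** (Common Spectrum). Fix $d\ge3$, a number $K>0$ and multisets $(\tau_e)_{e\in\Pi}$. There exist an integer $k$ and a multiset $\nu$ with the following property. Every opaque graph $G=(V,E)$ is the graph of a Gaussian model $\boldsymbol X^G$ such that $X_i^G\sim N(0,\mathrm{Id}_k)$ for all $i$,
$$\sigma_e(\boldsymbol X^G)=\nu+\tau_e\quad\text{for all }e\in\Pi,\tag{3.1}$$
and $\kappa_e\ge K$ for all $e\in E$.

**Remark 3.2.** The proof is given in Appendix C. With $\tau_e=0$, edges and non-edges have the same spectrum. By Proposition 2.4, this is impossible on every non-opaque graph with at least one edge. The class of graphs in the theorem is therefore optimal.

The proof uses opacity in two ways. The first is to make one pair almost perfectly correlated while keeping every other correlation away from one, although the two nodes may be far apart in the graph.

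**Lemma 3.3** (Isolated Correlation). Let $G$ be opaque. There is $\rho_G\in(0,1)$ such that each $e\in\Pi$ admits Gaussian models $\boldsymbol Y^{e,\epsilon}$, $0<\epsilon\le1$, with the following properties.

1. They are Markov to $G$, have fixed node dimensions at most two, and have covariance continuous in $\epsilon$.
2. The largest canonical correlation of $e$ is at most $\rho_G$ at $\epsilon=1$ and tends to one as $\epsilon\to0$.
3. Every other canonical correlation, of $e$ or of any other pair, is at most $\rho_G$ for all $\epsilon$.

The proof, in Appendix A, uses sparse positive semidefinite forms with a prescribed kernel. This device comes from rigidity theory and orthogonal representations (Connelly, 1982; Lovász et al., 1989; Alfakih, 2017). The last two works obtain general position from connectivity, whereas we need exactly one prescribed coincidence.

The second use of opacity is to equalize the sizes of the spectra. Call $S\subseteq V$ connected if it induces a connected subgraph.

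**Lemma 3.4** (Balancing). Let $G$ be opaque and $w\in\mathbb Z^\Pi$. There are integers $q\ge1$, $c\ge0$ and $n_S\ge0$, where $S$ ranges over the connected sets of size at least two, such that
$$qw_e+\sum_{S\supseteq e}n_S=c\quad\text{for all }e\in\Pi.$$

This lemma is proved in Appendix B. The main difficulty in Theorem 3.1 is that correcting the spectrum of one pair changes the spectra of other pairs. We resolve it by installing many adjustable components in advance, whose combined side effects are nearly equal on all pairs. Lemma 3.3 removes the few remaining discrepancies, and the adjustable components absorb the side effects of that step.

### 3.2 Graph Estimation Inconsistency

An *invariant distance* is any function of the law of a pair $(X,Y)\in\mathbb R^k\times\mathbb R^k$ that is unchanged when $(X,Y)$ is replaced by $(OX,O'Y)$, for orthogonal matrices $O$ and $O'$. Examples are mutual information, all $f$-informations, canonical correlations, distance correlation, and the kernel pseudo-determinant metric considered by Lu and Liu (2015) with a radial kernel. The function may be vector-valued, so any collection of these may be used together.

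**Corollary 3.5** (Graph Recovery Lower Bound). Let $\boldsymbol X^G$ be the models of Theorem 3.1 with $\tau_e=0$. Let $D$ be the matrix of any invariant distance, and let $\widehat G=(V,\widehat E)$ be any possibly randomized function of $D$.

1. The entries of $D$ depend neither on the pair nor on $G$. In particular, a scalar $D$ is not a Fermat metric for $G$ unless $G$ is complete.
2. For every nonempty family $\mathcal G$ of opaque graphs on $V$, we have $\min_{G\in\mathcal G}\mathbb P(\widehat G=G)\le1/|\mathcal G|$.
3. If $\mathcal G$ consists of the relabelings of one opaque graph with $s\le m/2$ edges, then $\max_{G\in\mathcal G}\mathbb E|\widehat E\,\triangle\,E|\ge s$. This is the loss of returning the empty graph.

*Proof.* By the singular value decomposition, each pair can be rotated to have identity marginal covariances and a diagonal cross-covariance determined by $\nu$. So $D$ is constant. A Fermat metric must give a non-edge a larger value than the edges on its geodesics, and this proves part 1.

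The law of $\widehat G$ is now independent of $G$, which gives part 2. For part 3, draw $G$ uniformly from $\mathcal G$. Each pair is an edge with probability $s/m\le1/2$, independently of $\widehat G$. It is therefore misclassified with probability at least $s/m$. □

**Remark 3.6.** Theorem 3.6 of Lu and Liu (2015) guarantees recovery from any sufficiently accurate estimate of $D$, including $D$ itself. Corollary 3.5 excludes every guarantee of this form that assumes only a degree bound, a girth bound and strong edges. It does not restrict procedures that use the sample in other ways. Some invariance is also necessary, since the full covariance matrix determines the graph.

## 4 Realizable Graph Metrics

We now consider two specific distances and determine the graphs on which their values can be prescribed.

### 4.1 Mutual Information for Discrete and Nonparametric Graphical Models

**Theorem 4.1.** For a graph $G$ on $V$, the following are equivalent.

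1. $G$ is opaque.
2. Every $M\in(0,\infty)^\Pi$ is the mutual information matrix of a discrete model with graph $G$.
3. Every $M\in(0,\infty)^\Pi$ is the mutual information matrix of a smooth model with graph $G$.
4. For some $C_G>0$, every $M\in(C_G,\infty)^\Pi$ is the mutual information matrix of a Gaussian model with graph $G$ and node dimensions at most $d^2$.

The proof is given in Appendix D. All the models it constructs have only pair potentials.

**Corollary 4.2.** Let $G$ be opaque, and let $H$ be any connected triangle-free graph on $V$. There is a model with graph $G$, discrete or smooth as desired, for which $-I$ is a Fermat metric for $H$. Given any consistent estimator of $-I$, MTG returns $H$ with probability tending to one.

*Proof.* Apply Theorem 4.1 to $M_{ij}=1/|\mathrm{Path}_H(i,j)|$. Clearly $-M$ is a Fermat metric for $H$. The edges of $H$ have value one and all other pairs have value at most $1/2$. So the edges are scanned first, and all are kept because $H$ has no triangle.

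For a non-edge $ij$, let $v$ follow $i$ on a shortest path to $j$. Both $\mathrm{Path}_H(i,v)$ and $\mathrm{Path}_H(v,j)$ are proper subsets of $\mathrm{Path}_H(i,j)$, so $ij$ is rejected. The argument uses finitely many strict inequalities, which survive small estimation errors. □

**Remark 4.3.** If $H$ is also opaque, the same matrix arises from a model whose graph is $H$. Thus the matrix itself cannot certify that $-I$ is a Fermat metric for the true graph.

The alphabets in Theorem 4.1 must grow with $d$. On a triangle-free cubic graph, models with at most $q$ letters per node are smoothly parametrized by at most $3dq^2/2$ numbers. Their mutual information matrices therefore form a null set when $q^2<(d-1)/3$.

### 4.2 Information Distance for Discrete Graphical Models

For a discrete model with a common alphabet of size at least two, the information distance of Lake (1994) is
$$D_{ij}=-\log\big|\det\big(P_i^{-1/2}P_{ij}P_j^{-1/2}\big)\big|.\tag{4.1}$$
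Here $P_{ij}$ is the joint probability matrix and $P_i$ is the diagonal matrix of marginal probabilities. The cross-covariances in Theorem 3.1 need not have full rank, so the Gaussian analogue of (4.1) may be infinite there. The next theorem, proved in Appendix E, treats finite distances.

**Theorem 4.4.** A graph $G$ on $V$ is 2-connected if and only if, for some $C_G>0$, every $M\in(C_G,\infty)^\Pi$ is the information distance matrix of a discrete model with graph $G$.

In particular, all cycles through $V$ share an information distance matrix. By Proposition 2.5, no two of them share a mutual information matrix.

## 5 Conclusion

Estimating loopy graphs from invariant pairwise distances requires a distributional assumption, such as the graphical Fermat's principle or correlation decay. Without one, all opaque graphs can produce exactly the same distances. Every other graph imposes independence, a data processing inequality or a four-point inequality on its mutual information matrix. Our constructions use large state spaces, and we have not optimized their size. It remains open whether $k$ in Theorem 3.1 can be polynomial in $d$ when $\tau_e=0$.

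## A Proof of Lemma 3.3

Fix $e=uv$. Let $F$ be a graph containing $u$ and $v$, with a block $x_i$ of one or two real coordinates at each vertex. Consider a positive semidefinite form
$$Q(x)=\sum_iQ_i(x_i)-2\sum_{ij\in E(F)}y_{ij}(x_i)\,y_{ji}(x_j),\tag{A.1}$$
where the $Q_i$ are quadratic forms and the $y_{ij}$ are nonzero linear forms. Restrict the coordinates of $x_i$ to $\ker Q$, and let $L_i\subseteq(\ker Q)^*$ be their span.

We call $Q$ a *link* on $F$ if the restricted coordinates of each block are linearly independent and
$$\dim(L_u\cap L_v)=1,\qquad L_i\cap L_j=\{0\}\ \text{ for every other pair }ij.\tag{A.2}$$
We show that some subgraph of $G$ carries a link, and then turn the link into Gaussian models.

### A.1 Three Basic Links

Let $F_0$ be the single edge $uv$. It carries the link $(x_u-x_v)^2$.

Let $F_1$ be the complete graph on $u,v,a,b$ with the edge $uv$ removed. Take scalar blocks and
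$$Q=(x_u-x_a-x_b)^2+(x_v-x_a-x_b)^2.$$
On the kernel, $x_a$ and $x_b$ are free and $x_u=x_v=x_a+x_b$. So $Q$ is a link.

Let $F_2$ be $K_{2,3}$ with parts $\{u,v\}$ and $\{a,b,c\}$. Take $x_u=(p,s)$, $x_v=(q,t)$, scalar blocks at $a,b,c$, and
$$Q=(x_a-p-s-q-t)^2+(x_b-p+s-q+t)^2+2(x_c-p+q)^2+2(s-t)^2.$$
The terms involving both $x_u$ and $x_v$ sum to
$$2(p+s)(q+t)+2(p-s)(q-t)-4pq-4st=0,$$
so $Q$ has the form (A.1). On the kernel, $p,q,s$ are free and
$$t=s,\qquad x_a=p+q+2s,\qquad x_b=p+q-2s,\qquad x_c=p-q.$$
Thus $L_u=\langle p,s\rangle$ and $L_v=\langle q,s\rangle$. The other three spaces are distinct lines contained in neither. So $Q$ is a link.

### A.2 Subdivision

Suppose $F$ carries a link $Q$, and subdivide an edge $ij\ne uv$ by a new vertex $w$ with a scalar block. Write $y=y_{ij}$ and $z=y_{ji}$. For $\lambda>0$, put
$$Q'=Q+(x_w-\lambda y-\lambda^{-1}z)^2.$$
The new square cancels the term $-2yz$, so $Q'$ has the form (A.1) on the subdivided graph. Its kernel is that of $Q$, extended by $x_w=\lambda y+\lambda^{-1}z$. By (A.2), $y$ and $z$ are linearly independent on the kernel, so $L_w$ is a line.

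It remains to choose $\lambda$ so that $L_w$ lies in no old space $L_l$. If $L_w\subseteq L_l$ for two values of $\lambda$, then $y,z\in L_l$. So $L_l$ meets both $L_i$ and $L_j$ nontrivially. By (A.2) this forces $ij=uv$, which was excluded. Hence all but finitely many $\lambda$ give a link. By induction, every subdivision of $F_1$ or $F_2$ carries a link.

### A.3 Finding a Link in an Opaque Graph

If $uv\in E$, use $F_0$. If $uv\notin E$ and there are three internally disjoint paths from $u$ to $v$, they form a subdivision of $F_2$.

Otherwise, 2-connectivity and Menger's theorem give two internally disjoint paths $P_1,P_2$ from $u$ to $v$, together with interior vertices $a\in P_1$ and $b\in P_2$ such that $\{a,b\}$ separates $u$ from $v$. Since the two pairs do not cross, $a$ and $b$ are connected in $G-\{u,v\}$. Take a shortest path in $G-\{u,v\}$ between the interiors of $P_1$ and $P_2$. Together with $P_1$ and $P_2$, it forms a subdivision of $F_1$.

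### A.4 The Gaussian Models

Let $Q$ also denote the matrix of the link, and give unused vertices dimension zero. Let $\boldsymbol Y^{e,\epsilon}$ have precision matrix $\mathrm{Id}+Q/\epsilon$. By (A.1), it is Markov to $G$.

The covariance extends continuously to $\epsilon=0$, where it is the orthogonal projection onto $\ker Q$. The covariance of each node remains nonsingular there, because its coordinates are linearly independent on $\ker Q$. Hence the ordered canonical correlations are continuous on $[0,1]$.

For $\epsilon>0$ they are all less than one. At $\epsilon=0$, the number of canonical correlations of $ij$ equal to one is $\dim(L_i\cap L_j)$. By (A.2), only the largest correlation of $uv$ reaches one. Compactness bounds all the others away from one. Taking $\rho_G$ close enough to one for all $m$ pairs proves the lemma. □

## B Proof of Lemma 3.4

For $f\in\mathbb R^\Pi$, write $f(S)=\sum_{e\subseteq S}f_e$. We show that
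$$f(V)=0\ \text{ and }\ f(S)\ge0\text{ for all connected }S\quad\Longrightarrow\quad f=0.\tag{B.1}$$
Since $V$ is connected, Farkas' lemma then shows that the vectors $(\mathbb 1\{e\subseteq S\})_{e\in\Pi}$, together with $-\mathbf 1$, generate $\mathbb R^\Pi$ as a cone. Writing $-w$ as a nonnegative rational combination and clearing denominators gives the lemma.

Let $f$ satisfy the hypotheses of (B.1), and put $r_v=\sum_{j\ne v}f_{vj}$. Since $V\setminus\{v\}$ is connected, $r_v=f(V)-f(V\setminus\{v\})\le0$. Also $\sum_vr_v=2f(V)=0$. Hence every $r_v$ vanishes, and
$$f(V\setminus\{u,v\})=f(V)-r_u-r_v+f_{uv}=f_{uv}.\tag{B.2}$$
Let $U$ be the set of vertices belonging to a pair on which $f$ is nonzero. Suppose $U\neq\varnothing$. Since the row sums vanish, each vertex of $U$ belongs to a pair on which $f$ is negative.

If $f_{uv}<0$, then $G-\{u,v\}$ is disconnected by (B.2). By 2-connectivity, each of its components $W$ is adjacent to both $u$ and $v$. Moreover, $W$ meets $U$. Otherwise the connected set $W\cup\{u,v\}$ would have value $f_{uv}<0$.

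Choose a negative pair $uv$ and a component $W$ with $|W|$ as small as possible. Take $a\in W\cap U$ and $b$ with $f_{ab}<0$. Then $G-\{a,b\}$ is also disconnected.

*Case 1: $b\notin W\cup\{u,v\}$.* Then $\{u,v\}$ separates $a$ from $b$. Every component of $G-\{a,b\}$ contains the interior of a path from $a$ to $b$, and hence contains $u$ or $v$. There are at least two components, so $\{a,b\}$ separates $u$ from $v$. The two pairs cross, a contradiction.

*Case 2: $b\in W\cup\{u,v\}$.* The set $V\setminus(W\cup\{b\})$ consists of the other components of $G-\{u,v\}$ and at least one of $u,v$. It is therefore connected, and lies in one component of $G-\{a,b\}$. Any other component is contained in $W\setminus\{a\}$, which contradicts the minimality of $|W|$.

Thus $U=\varnothing$, which proves (B.1). □

## C Proof of Theorem 3.1

Let $g$ be the number of opaque graphs on $V$. Define $\rho_*\in(0,1)$ by $-\frac12\log(1-\rho_*^2)=K$. Choose $\rho_0<1$ exceeding $\rho_*$, every atom of every $\tau_e$, and every constant $\rho_G$ from Lemma 3.3. We carry out the construction for all opaque graphs simultaneously. Each component is Markov to the graph under consideration, and its unused nodes have dimension zero.

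### C.1 Adjustable Components

For each pair $e=uv$, fix a path $u=i_0,i_1,\dots,i_\ell=v$ in $G$. Given $r\in(0,1)$, let $Y_0,\dots,Y_\ell$ be the Gaussian Markov chain in $\mathbb R^2$ with
$$\mathrm{Cov}(Y_p,Y_{p'})=r^{|p-p'|}\mathrm{Id}_2.$$
Given $x\in[0,r^d]$, choose unit vectors $\xi,\xi'$ with $\xi^T\xi'=x/r^\ell$, and put
$$X_u=\xi^TY_0,\qquad X_v=\xi'^TY_\ell,\qquad X_{i_p}=Y_p\quad(0<p<\ell).$$
This model is nondegenerate and Markov to the path. We call it a *dial* for $e$ with setting $x$.

Its spectrum at $e$ is $\delta_x$. Any other pair at distance $p$ along the path has spectrum $\delta_{r^p}$ if it contains an endpoint, and $2\delta_{r^p}$ otherwise. Thus changing the setting affects only the spectrum of $e$.

For a connected set $S$, take the scalar Gaussian Markov model on a fixed spanning tree of $G[S]$, with correlation $r$ on every edge. Each pair inside $S$ has one atom $r^p$, where $p$ is its tree distance. All other spectra are empty.

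Let $w_e$ be the size of the spectrum at $e$ in the direct sum of the $m$ dials, all set to zero. This number does not depend on $r$. Apply Lemma 3.4. By increasing $n_V$, we may take the same $c\ge1$ for all opaque graphs.

Let $\boldsymbol A_G(r)$ be the direct sum of $q$ copies of each dial and $n_S$ copies of the tree model on each $S$. With all dials set to zero,
$$\sigma_e(\boldsymbol A_G(r))=\sum_{j=1}^c\delta_{r^{p(G,e,j)}},\tag{C.1}$$
where the exponents lie in $\{1,\dots,d\}$ and do not depend on $r$.

### C.2 Averaging over Scales

We sum over a family of values of $r$ that is almost invariant under $r\mapsto r^p$, following the averaging idea of Følner (1955). Let $n$ be a large integer and $N=n^{d-1}$. For $a=(a_2,\dots,a_d)\in\{0,\dots,n-1\}^{d-1}$, put
$$r_a=\exp\Big(-t\prod_{p=2}^dp^{a_p}\Big).$$
Here $t>0$ is chosen so small that $r_a^d>\rho_0$ for all $a$.

Let $\alpha_p=\sum_a\delta_{r_a^p}$ for $1\le p\le d$. For $p\ge2$, raising $r_a$ to the power $p$ amounts to increasing $a_p$ by one. So all but at most $N/n$ atoms of $\alpha_p$ can be matched with atoms of $\alpha_1$, counting multiplicities. The smallest multiset $\alpha$ containing each of $\alpha_1,\dots,\alpha_d$ therefore satisfies
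$$|\alpha|\le N+dN/n.\tag{C.2}$$
It lies in $(\rho_0,1)$ and does not depend on $G$.

Form the direct sum of the $N$ models $\boldsymbol A_G(r_a)$, with all dials set to zero. By (C.1), its spectrum at each pair has size $cN$ and is contained in $c\alpha$. By (C.2), at most $cdN/n$ atoms of $c\alpha$ are missing. Each pair also has at least $N$ dials, and each dial accepts every setting in $[0,\rho_0]$.

### C.3 Exact Correction

For each pair $e$ and each missing atom $x$, add an independent model $\boldsymbol Y^{e,\epsilon}$ whose largest canonical correlation at $e$ is exactly $x$. Such an $\epsilon$ exists by Lemma 3.3 and continuity, because $x\in(\rho_0,1)$. We add at most $mcdN/n$ models. Apart from its intended atom, each contributes at most two atoms to any pair, all in $(0,\rho_0]$.

Next, for each edge of $G$, add an independent scalar Gaussian pair with correlation $\rho_*$ on that edge. The spectra are now
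$$c\alpha+\gamma_e^G,\qquad |\gamma_e^G|\le1+2mcdN/n,$$
where $\gamma_e^G$ lies in $(0,\rho_0]$.

Put $\gamma=\sum_G\sum_e\gamma_e^G$, the first sum running over all opaque graphs. Then
$$|\gamma|\le gm\,(1+2mcdN/n).$$
The numbers $g,m,c,d$ do not depend on $n$. We may therefore choose $n$ so large that $|\gamma|+\max_e|\tau_e|\le N$.

For each $e$, the multiset $\gamma-\gamma_e^G+\tau_e$ has at most $N$ atoms, all in $(0,\rho_0]$. Set one dial for $e$ to each of these atoms, and leave the others at zero. This changes no other spectrum. Hence (3.1) holds with $\nu=c\alpha+\gamma$.

The resulting model is a finite direct sum of nondegenerate models Markov to $G$. The edge components give $\kappa_e\ge K$ for all $e\in E$, so its graph is exactly $G$. Finally, append independent coordinates until all nodes of all $g$ models have the same dimension $k$, and standardize each node. These operations preserve the spectra and the numbers $\kappa_e$. □

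## D Proof of Theorem 4.1

Each of statements 2–4 gives a model whose mutual informations are equal and positive, so each implies statement 1 by Proposition 2.4. For the converse, assume that $G$ is opaque.

We use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $\Phi:[0,1]^\Pi\to\mathbb R^\Pi$ takes the value $M$ if, for every $e$, we have $\Phi_e<M_e$ on the face $s_e=0$ and $\Phi_e>M_e$ on the face $s_e=1$.

**Lemma D.1.** Let $z\in[0,\eta]^\Pi$ and $\min_eM_e>(m+1)\eta$. For each $e$, let $\phi^e:[0,1]\to[0,\infty)^\Pi$ be continuous, with
$$\phi^e_e(0)\le\eta,\qquad \phi^e_e(1)>M_e,\qquad \phi^e_{e'}\le\eta\ \text{ on }[0,1]\text{ for }e'\ne e.\tag{D.1}$$
Then $\Phi(s)=z+\sum_e\phi^e(s_e)$ takes the value $M$. So does every continuous map sufficiently close to $\Phi$ in the uniform norm.

*Proof.* On the face $s_e=0$ we have $\Phi_e\le(m+1)\eta<M_e$. On the face $s_e=1$ we have $\Phi_e\ge\phi_e^e(1)>M_e$. Both inequalities persist under small uniform perturbations. □

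### D.1 Gaussian Models

Let $z$ be the mutual information matrix of a scalar Gaussian model with graph $G$. For instance, take its precision matrix to be the identity plus the graph Laplacian. Put $B=-\log(1-\rho_G^2)$ and $\eta=\max\{B,\max_ez_e\}$.

By (2.1) and Lemma 3.3, we have $I_{e'}(\boldsymbol Y^{e,\epsilon})\le B$ for $e'\ne e$. The remaining entry is at most $B$ at $\epsilon=1$ and tends to infinity as $\epsilon\to0$. A suitable compact range of $\epsilon$, reparametrized by $[0,1]$, thus gives (D.1).

Lemma D.1, applied to the direct sum, proves statement 4 with $C_G=(m+1)\eta$. The node dimensions are at most $2m+1\le d^2$.

### D.2 Discrete Models

Fix $M\in(0,\infty)^\Pi$ and choose $\eta>0$ with $(m+1)\eta<\min_eM_e$. Fix a pair $e$.

*Discretization.* Condition $\boldsymbol Y^{e,\epsilon}$ on a large cube. As the cube grows, the one-node and two-node densities converge pointwise to the Gaussian ones, and are eventually at most twice as large. Since $|y\log y|\le C\sqrt y$ on bounded intervals, dominated convergence shows that the mutual informations converge.

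For a fixed cube, evaluate the density at the centers of a fine product grid and normalize. The associated step densities converge uniformly to the conditioned density, so the mutual informations converge again. Both operations preserve factorization over the edges of $G$.

We obtain discrete models $\boldsymbol Y$ with mass function $\prod_{ij\in E}\psi_{ij}(y_i,y_j)$, such that $I_{e'}(\boldsymbol Y)\le B+1$ for $e'\ne e$ and $L=I_e(\boldsymbol Y)$ is arbitrarily large.

*Dilution.* Add a letter $*$ to every alphabet. Extend $\psi_{ij}$ to $\psi_{ij}^\omega$ by giving it the value one at $(*,*)$ and the value $\omega\ge0$ when exactly one argument is $*$. For $\pi\in(0,1)$, put
$$p_{\pi,\omega}(x)\ \propto\ \big(\pi\,\mathbb 1\{x_1\ne*\}+(1-\pi)\,\mathbb 1\{x_1=*\}\big)\prod_{ij\in E}\psi^\omega_{ij}(x_i,x_j).$$
Since $G$ is connected, a vector with law $p_{\pi,0}$ equals $\boldsymbol Y$ with probability $\pi$ and $(*,\dots,*)$ otherwise. Every node reveals which case occurred. With $h$ the binary entropy, it follows that
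$$I_{e'}(p_{\pi,0})=h(\pi)+\pi I_{e'}(\boldsymbol Y)\quad\text{for all }e'\in\Pi.$$

Take $L$ so large that $\pi_1=2M_e/L<1/2$ and $h(\pi_1)+\pi_1(B+1)<\eta$. Then take $\pi_0\in(0,\pi_1)$ with $h(\pi_0)+\pi_0L<\eta$. As $\pi$ runs from $\pi_0$ to $\pi_1$, all inequalities in (D.1) hold strictly. By uniform continuity, they still hold for a small fixed $\omega>0$. The mass functions are then strictly positive and Markov to $G$.

Let $z$ be the mutual information matrix of an Ising model on $G$ with positive couplings so small that $z\in[0,\eta]^\Pi$. Its direct sum with the $m$ diluted models has graph exactly $G$. Lemma D.1 proves statement 2.

### D.3 Smooth Models

The preceding direct sum has mass function proportional to $\exp\sum_{ij\in E}\theta^s_{ij}(x_i,x_j)$, with $\theta^s$ continuous in $s\in[0,1]^\Pi$. For each node $i$, divide $[0,1]$ into equal intervals indexed by its letters. Let $(\chi_{i,a})_a$ be a smooth partition of unity that agrees with their indicators outside a $\delta$-neighborhood of the division points. Consider the density proportional to
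$$\exp\Big(\sum_{ij\in E}\sum_{a,b}\theta^s_{ij}(a,b)\,\chi_{i,a}(x_i)\,\chi_{j,b}(x_j)\Big).$$
It is smooth, positive and Markov to $G$.

For small $\delta$, its restriction to the grid of interval midpoints is proportional to the discrete mass function. Conditional independence of two nodes given the rest is a factorization of the density, and would pass to this restriction. So the graph is exactly $G$.

The exponent is bounded uniformly in $s$ and $\delta$, and differs from the corresponding step function on a set of measure $O(\delta)$. Hence the mutual informations converge to those of the discrete model as $\delta\to0$, uniformly in $s$. The last assertion of Lemma D.1 proves statement 3. □

## E Proof of Theorem 4.4

If $G$ is disconnected, some $P_{ij}$ has rank one and $D_{ij}=\infty$. If $c$ separates $u$ from $v$, then $P_{uv}=P_{uc}P_c^{-1}P_{cv}$, so $D_{uv}=D_{uc}+D_{cv}$. In either case, no positive constant matrix is realizable.

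Suppose now that $G$ is 2-connected. For $t\in(-1,1)^E$, consider the Ising model on $\{-1,1\}^V$ with mass function proportional to $\prod_{ij\in E}(1+t_{ij}x_ix_j)$. For $F\subseteq E$, let $\partial F$ be its set of odd-degree vertices. Expanding the product gives
$$\mathbb E X_iX_j=\frac{R_{ij}(t)}{R_\varnothing(t)},\qquad R_A(t)=\sum_{F:\,\partial F=A}\ \prod_{f\in F}t_f,$$
with $R_\varnothing>0$. For this model, (4.1) equals $-\log|\mathbb EX_iX_j|$.

*Irreducibility.* We claim that each $R_{ij}$ is irreducible. It has degree at most one in each variable. Every variable occurs, because every edge lies on a cycle, and symmetric difference with a cycle preserves $\partial F$. A nontrivial factorization would therefore split $E$ into nonempty sets $E_1,E_2$, one for each factor. The family $\mathcal F=\{F:\partial F=\{i,j\}\}$ would then be closed under exchanging the $E_1$-parts of its members.

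By 2-connectivity, some cycle $C$ meets both $E_1$ and $E_2$. For $F\in\mathcal F$ we have $F\triangle C\in\mathcal F$, and so $F\triangle(C\cap E_1)\in\mathcal F$. This gives $\partial(C\cap E_1)=\varnothing$, which is impossible for a nonempty proper subset of a cycle. The claim follows.

*Isolating one pair.* Fix $e=uv$. For $e'\ne e$, the irreducible polynomials $R_e$ and $R_{e'}$ have no common monomial, so they are coprime. Their common real zero set has dimension at most $|E|-2$. Let $Z$ be the union of these sets over $e'\ne e$.

Choose $t^+\in(0,1)^E$, so that $R_e(t^+)>0$. Negating the coordinates of the edges at $u$ negates $R_e$. Hence $R_e<0$ on a nonempty open subset of the cube. The lines joining $t^+$ to points of $Z$ cover a semialgebraic set of dimension at most $|E|-1$. We can thus choose $t^-$ in the cube with $R_e(t^-)<0$ such that the segment $[t^+,t^-]$ avoids $Z$.

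On this segment, $R_e$ has an isolated zero at which no other $R_{e'}$ vanishes. Along a short piece of the segment approaching that zero, $D_e$ is finite, continuous and tends to infinity, while all other distances stay bounded.

*Prescribing the matrix.* Take the direct sum of these $m$ families and one Ising model with positive couplings on every edge. Its graph is $G$, and its alphabet has $2^{m+1}$ letters. The normalized matrix in (4.1) is a Kronecker product of $m+1$ matrices of order two. So the distance matrix is $2^m$ times the sum of the distance matrices of the summands.

Choose $\eta$ to bound, after multiplication by $2^m$, the distances of the last summand, the initial value of $D_e$ in the family for each $e$, and all other distances along these families. Then (D.1) holds on suitable compact pieces of the families. Lemma D.1 gives the result with $C_G=(m+1)\eta$. □
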